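\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\W}{\mathcal W}
\newcommand{\Eo}{E_{\mathrm{opt}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Near-Optimal Stable Dynamic Quantizers for Periodically Time-Varying Systems with Arbitrary Zeros and Relative Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies quantizers placed in cascade with a strictly proper, discrete-time, linear periodically time-varying (LPTV) plant whose input lies on an unsaturated uniform grid. The known optimal quantizer requires a square plant of relative degree one, is optimal only among quantizers built from a linear filter, and is unstable for nonminimum phase plants. Here no condition is placed on the dimensions, relative degrees, poles, or zeros, and every causal quantizer that keeps the input and state deviations bounded is admitted. A convex program, semidefinite for single-input plants, is shown to determine the optimal worst-case output error within a factor $O(\sqrt{\log(2Np)})$, where $N$ is the period and $p$ is the number of outputs. This order is sharp for the program. For several inputs, the absolute constant relies on a recent lattice theorem of Letwin, Reis, and Rothvoss. The upper bound is achieved by periodic nonlinear quantizers of the order of the plant, although no efficient synthesis is given. The exact optimum is obtained when certain decoupling matrices have full row rank and the associated inverse is stable. A multirate example of order $n$ shows that every linear dynamic quantizer can lose a factor of order $\sqrt n$.
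\end{abstract}

\section{Introduction}\label{sec:intro}

Switching actuators and digital links force a control input onto a discrete set. A dynamic quantizer uses memory to choose the discrete values so that the plant responds almost as it would to the intended command. How small the resulting output error can be is a basic question about the plant.

For linear time-invariant (LTI) plants, \citet{as08a} found the best quantizer composed of a linear filter and nearest-neighbor rounding. It inverts the plant and is therefore unstable when the plant has unstable zeros. Designs for that case use linear programming \citep{as08b}, invariant ellipsoids \citep{ss10}, or a serial decomposition of the plant \citep{mk16}, and they retain the linear structure. In signal processing, \citet{qg05} studied converters based on finite-horizon search. \citet{omr12} and \citet{om12} derived lower bounds and optimality results over arbitrary causal converters, with a time-averaged criterion in place of the peak error.

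\citet{ok26} recently treated linear periodically time-varying (LPTV) plants. For square plants of relative degree one at every phase, the main theorem of that paper gives the best linear dynamic quantizer and its error. This quantizer is stable only for periodically minimum phase plants. Higher and non-uniform relative degrees, as well as nonminimum phase plants, were left open. The theorem also does not say whether a different quantizer structure could do better.

This paper determines the optimal error $\Eo$ over all stable causal quantizers, for every strictly proper LPTV plant, up to a factor that depends only on the period $N$ and the number $p$ of outputs. With grid spacing $d$ and absolute constants $c_1,c_2>0$, the main result is
\begin{equation}\label{eq:intro}
c_1\,d\,\Gamma\ \le\ \Eo\ \le\ c_2\sqrt{\ln(2Np)}\;d\,\Gamma ,
\end{equation}
where $\Gamma$ is the value of a convex minimum-variance problem. The factor does not depend on the plant order, the number of inputs, or the location of the poles and zeros.

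The upper bound adapts ideas from discrepancy theory. Eliminating variables through the Gaussian measure of sections goes back to \citet{bs97}. \citet{gfl26}, in their proof of the Koml\'os conjecture, propagate a derivative bound instead of a measure bound by combining rearrangement, eigenvalue convexity, and separation. Lemma~\ref{lem:elim} follows their scheme. Quadratic-energy versions of it are due to \citet{ba26} and to Jain \citep[see][]{kl26}, and cosine densities were used by \citet{sv26}. What is added here is a Gaussian version that removes a block of variables at a time, an initial estimate for correlated output constraints, and the use of both for causal quantization over an infinite horizon. For several inputs, a theorem of \citet{lrr26} makes $c_2$ absolute. In spirit, (\ref{eq:intro}) resembles the approximation of hereditary discrepancy by a factorization norm \citep{mnt20}.

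Three results are established. First, (\ref{eq:intro}) is proved, and the order of its gap is shown to be sharp for $\Gamma$. For reachable single-input single-output (SISO) LTI plants, it gives $\Eo$ within a factor of $7$ in terms of the leading gain and the unstable zeros. Second, under a rank condition that permits nonsquare plants and non-uniform relative degree, the optimum is found exactly, with stable quantizers when the associated inverse is stable. This contains the main theorem of \citet{ok26} and, for some multi-input plants, lowers its minimum by an arbitrarily large factor. Third, a SISO plant of period two and order $n$ is given for which all linear dynamic quantizers lose a factor of order $\sqrt n$.

Section~\ref{sec:prelim} collects known results and states the problem. Section~\ref{sec:main} contains the theorems and the example. Limitations are examined in Section~\ref{sec:disc}, and Section~\ref{sec:concl} gives a summary.

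\textit{Notation:} $\|\cdot\|$ is the $l_\infty$-norm or its induced matrix norm, and $|\cdot|$ is the Euclidean or Frobenius norm. The semidefinite order is $\succeq$. The map $q:\R^m\to d\Z^m$ is nearest-neighbor rounding. The standard Gaussian measure in any dimension is $\gamma$, and $\Phi(s):=\gamma((-\infty,s])$. For $g\ge0$, $\Ent(g):=\int g\ln g\,d\gamma-(\int g\,d\gamma)\ln\int g\,d\gamma$. Periodic sequences are extended to all integer indices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Linear Dynamic Quantizers for Periodic Systems}

The plant is
\[
x(k+1)=A_kx(k)+B_kv(k),\qquad y(k)=C_kx(k),
\]
with $x\in\R^n$, $v\in d\Z^m$, $y\in\R^p$, and $N$-periodic matrices. Write $\Psi(k,j):=A_{k-1}\cdots A_j$, with $\Psi(j,j):=I$. Let $x_r,y_r$ be the response to the unquantized command $u$ from the same initial state. The deviations $\xi:=x-x_r$, $\eta:=v-u$, and $e:=y-y_r$ satisfy
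\begin{equation}\label{eq:err}
\xi(k+1)=A_k\xi(k)+B_k\eta(k),\qquad e(k)=C_k\xi(k),\qquad \xi(0)=0 .
\end{equation}
The error of a quantizer $Q:u\mapsto v$ is $E(Q):=\sup_u\sup_k\|e(k)\|$. A \emph{linear dynamic quantizer} has the form
\begin{equation}\label{eq:lin}
x_Q(k+1)=\mathcal A_kx_Q(k)+\mathcal B_{1,k}u(k)+\mathcal B_{2,k}v(k),\qquad
v(k)=q(\mathcal C_kx_Q(k)+u(k)),
\end{equation}
with $x_Q(0)=0$. The result to be improved is the following.

\begin{lemma}[{\citealp[Theorem 2]{ok26}}]\label{lem:ok}
Suppose that $m=p$ and that every $C_{k+1}B_k$ is nonsingular. The minimum of $E(Q)$ over $N$-periodic quantizers (\ref{eq:lin}) is $\frac d2\max_k\|C_{k+1}B_k\|$. It is attained by $v(k)=q\big(u(k)-(C_{k+1}B_k)^{-1}C_{k+1}A_k\xi(k)\big)$.
\end{lemma}

\subsection{Gaussian Measures and Lattices}\label{sec:tools}

The proofs use the following known facts.
\begin{itemize}
\item[(F1)] For nonempty open convex sets $\D_0,\D_1$ and $\theta\in[0,1]$, put $\D_\theta:=(1-\theta)\D_0+\theta\D_1$. Then $\Phi^{-1}(\gamma(\D_\theta))\ge(1-\theta)\Phi^{-1}(\gamma(\D_0))+\theta\Phi^{-1}(\gamma(\D_1))$ \citep{eh83}.
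\item[(F2)] If these sets are also bounded and $V$ is convex, the first Dirichlet eigenvalue $\lambda$ of $-\Delta+V$ satisfies $\lambda(\D_\theta)\le(1-\theta)\lambda(\D_0)+\theta\lambda(\D_1)$ \citep[Section 6]{bl76}.
\item[(F3)] For Lipschitz $f$, $\Ent(f^2)\le2\int|\nabla f|^2d\gamma$ \citep{gr75}.
\item[(F4)] If $F$ is even and log-concave and $\mathcal H=\{\omega:|h^\top\omega|\le b\}$, then $\int_{\mathcal H}F\,d\gamma\ge\gamma(\mathcal H)\int F\,d\gamma$. This is the inequality of \citet{si67} applied to the level sets of $F$.
\item[(F5)] If $Y$ has a log-concave density with respect to $\gamma$ and $\psi$ is convex, then $\mathbb E\psi(Y-\mathbb EY)\le\int\psi\,d\gamma$ \citep{ha04}.
\item[(F6)] There is an absolute constant $c_0$ with the following property. Let $\Lambda\subset\R^m$ be a full-rank lattice such that every sublattice of its dual has determinant at least one. Then there is a random vector $Y$, having a log-concave density with respect to $\gamma$, such that $c_0Y$ is uniform modulo $\Lambda$ \citep[Theorem 1.1]{lrr26}.
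\end{itemize}
Facts (F5) and (F6) are needed only for $m\ge2$. Define
\[
\cS_m:=\{S\succeq0:\ \det(\Theta^\top S\Theta)\ge1\text{ for all }1\le r\le m\text{ and all }\Theta\in\Z^{m\times r}\text{ of rank }r\}.
\]
Determinant constraints of this kind were used for covering radii by \citet{dr16}. The set $\cS_m$ is closed, and it is convex because $\det^{1/r}$ is concave. It contains $I$, consists of positive definite matrices, and is closed under adding positive semidefinite matrices. For one input, $\cS_1=[1,\infty)$.

\subsection{Problem Formulation}

A \emph{causal quantizer} is any family of maps $v(k)=Q_k(u(0),\dots,u(k))\in d\Z^m$. It is
\begin{itemize}
\item \emph{stable} if $\xi$ and $\eta$ are bounded uniformly in time and over all commands;
\item \emph{of feedback type} if $v(k)=q(u(k)+c(k))$, where $c(k)$ is any function of $u(0),\dots,u(k-1)$;
\item \emph{periodic of order $n$} if $v(k)=\kappa_k(\xi(k),u(k))$ with $\kappa_{k+N}=\kappa_k$, where $\xi$ is computed from (\ref{eq:err}).
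\end{itemize}
Every quantizer (\ref{eq:lin}) is of feedback type.

\begin{prob}
For an arbitrary plant, estimate $\Eo:=\inf\{E(Q):Q\text{ is causal and stable}\}$.
\end{prob}

The answer is expressed through one number. Let $\Gamma$ be the infimum of all $\rho>0$ for which there are $N$-periodic $S_k\in\cS_m$ and symmetric $Z_k\in\R^{(n+m)\times(n+m)}$, with upper left $n\times n$ blocks $X_k$, such that for all $k$ and $i$,
\begin{equation}\label{eq:prog}
Z_k\succeq\diag(0,S_k),\qquad
X_{k+1}\succeq[A_k\ B_k]Z_k[A_k\ B_k]^\top,\qquad
(C_kX_kC_k^\top)_{ii}\le\rho^2 .
\end{equation}
These constraints are convex in $(Z_k,S_k,\rho^2)$. For $m=1$ they form a semidefinite program.

\section{Main Results}\label{sec:main}

\subsection{Performance Analysis of Causal Quantizers}

Put $\alpha_1:=1/2$ and $\alpha_m:=(2\pi\mathrm e)^{-1/2}$ for $m\ge2$.

\begin{theorem}\label{thm:lower}
For every plant, $\Eo$ and $\Gamma$ are finite, and every stable causal quantizer satisfies $E(Q)\ge\alpha_m d\,\Gamma$.
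\end{theorem}

\begin{proof}
Fix $0<\alpha<\alpha_m$.

\textit{Step 1: Covariance on a covering set.}
Let $\Omega\subset\R^m$ be bounded with $\Omega+\Z^m=\R^m$. We show that some finitely supported probability measure on $\Omega$ has covariance in $\alpha^2\cS_m$. Since the matrices in $\cS_m$ are positive definite, it suffices by approximation to find a measure on the closure $\overline\Omega$ with covariance in $\alpha_m^2\cS_m$.

For $m=1$, the set $\overline\Omega$ contains two points at distance at least one, and equal masses on them suffice. For $m\ge2$, select for each point of $[0,1)^m$ its first integer translate in $\overline\Omega$, in a fixed enumeration of $\Z^m$. This gives a Borel fundamental domain. Let $Y$ be uniform on it, with covariance $\Sigma$. For $\Theta\in\Z^{m\times r}$ of rank $r$, the vector $\Theta^\top Y$ is uniform modulo $\Z^r$. Hence it has a density bounded by one, and its differential entropy is nonnegative. Gaussians maximize entropy for a given covariance, so $\det(2\pi\mathrm e\,\Theta^\top\Sigma\Theta)\ge1$, as required.

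\textit{Step 2: A random command.}
Let $Q$ be stable and causal. For fixed $u(0),\dots,u(k-1)$, the values of $\eta(k)/d$ form a set $\Omega$ as in Step~1, because $\eta(k)\equiv-u(k)$ modulo $d\Z^m$. We can therefore draw $u(0),u(1),\dots$ successively, each from a finite set, so that the covariance of $\eta(k)$ given the past lies in $\alpha^2d^2\cS_m$. Let $\alpha^2d^2S(k)$ be the expectation of this conditional covariance. By convexity, $S(k)\in\cS_m$.

Let $\alpha^2d^2Z(k)$ be the second moment matrix of $(\xi(k),\eta(k))$, and let $X(k)$ be the upper left block of $Z(k)$. Since the past determines $\xi(k)$,
\[
Z(k)\succeq\diag(0,S(k)),\quad X(k+1)=[A_k\ B_k]Z(k)[A_k\ B_k]^\top,\quad
(C_kX(k)C_k^\top)_{ii}\le\frac{E(Q)^2}{\alpha^2d^2}.
\]
Stability makes $Z(k)$ and $S(k)$ bounded. For each phase $k\in\{0,\dots,N-1\}$, average over the times $k+lN$, $0\le l<T$, and pass to a convergent subsequence as $T\to\infty$. The boundary term $(X(TN)-X(0))/T$ vanishes, so the limits satisfy (\ref{eq:prog}). Thus $\Gamma\le E(Q)/(\alpha d)$, and $\alpha\uparrow\alpha_m$ gives the bound.

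\textit{Step 3: Finiteness.}
Let $\sum_{l=0}^na_lz^{n-l}$, $a_0=1$, be the common characteristic polynomial of the matrices $\Psi(j+N,j)$. Take the feedback-type quantizer with $c(k)=\sum_{l=1}^na_lw(k-lN)$, where $w:=v-u-c$ and $w(k):=0$ for $k<0$. Then $\eta(k)=\sum_{l=0}^na_lw(k-lN)$. By the Cayley--Hamilton theorem, $w(j)$ does not contribute to $\xi(k)$ for $k>j+nN$. As $\|w(j)\|\le d/2$, this quantizer is stable, and its error is finite.
\end{proof}

\subsection{Sequential Rounding in Convex Sets}

Write $\omega=(\omega_0,\dots,\omega_{T-1})\in(\R^m)^T$, and let $\nabla_j$ and $\Delta_j$ act on $\omega_j$. For a nonempty bounded open convex set $\K\subset\R^{mT}$, let $\mathcal F(\K)$ consist of the Lipschitz functions $f$ that vanish outside $\K$ and satisfy $\int f^2d\gamma=1$. Put
\[
J_j(f):=\int|\nabla_jf|^2d\gamma,\qquad \varepsilon:=0.021,\qquad s_0:=-0.29 .
\]
Then $s_0<-2\sqrt\varepsilon$ and $\Phi(s_0)>0.384$. Call $\K$ \emph{admissible} if some $f\in\mathcal F(\K)$ has $J_j(f)<\varepsilon$ for all $j$.

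The next three lemmas show that the error constraints define an admissible set, that admissibility survives the removal of the last block, and that the resulting sections leave room for rounding.

\begin{lemma}\label{lem:init}
Let $\nu\ge1$ and $b:=\sqrt{2\ln(20\nu)}$. Suppose that finitely many vectors $h_i=(h_{i,0},\dots,h_{i,T-1})$ span $\R^{mT}$ and satisfy $|h_i|\le1$ for all $i$ and $\sum_i|h_{i,j}|^2\le1.02\,\nu$ for all $j$. Then $\K:=\{\omega:|h_i^\top\omega|<b+1\text{ for all }i\}$ is admissible.
\end{lemma}

\begin{proof}
Discard the zero vectors. Let $\chi(s)$ equal $1$ for $|s|\le b$, equal $\cos\frac\pi2(|s|-b)$ for $b\le|s|\le b+1$, and vanish otherwise. Put $f(\omega):=\prod_i\chi(h_i^\top\omega)$. This function is Lipschitz, even, and log-concave, and $f^2$ has a Lipschitz gradient. Integration by parts gives
\begin{equation}\label{eq:ibp}
\int\Delta_j(f^2)\,d\gamma=\int(|\omega_j|^2-m)f^2d\gamma\le0 .
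\end{equation}
The inequality holds because, by (F4), each coordinate has no heavier tails under the normalized measure $f^2d\gamma$ than under $\gamma$.

On $\K$, write $f^2=\mathrm e^{-V}$ with $V=\sum_i\varphi(h_i^\top\omega)$ and $\varphi:=-2\ln\chi$. Almost everywhere on $\K$, $\Delta_j(f^2)=4|\nabla_jf|^2-f^2\Delta_jV$. Moreover, $\varphi''\chi^2$ equals $0$ for $|s|<b$ and $\pi^2/2$ for $b<|s|<b+1$. With $F_i:=\prod_{l\ne i}\chi(h_l^\top\omega)^2$, (\ref{eq:ibp}) yields
\[
4J_j(f)\le\frac{\pi^2}2\sum_i|h_{i,j}|^2\int_{\{|h_i^\top\omega|>b\}}F_i\,d\gamma .
\]
Let $\tau:=2\Phi(-b)\le\sqrt{2/\pi}\,\mathrm e^{-b^2/2}/b<1/(61\nu)$. By (F4) and $|h_i|\le1$, the last integral is at most $\tau\int F_i\,d\gamma$, while $\int f^2d\gamma\ge(1-\tau)\int F_i\,d\gamma$. Therefore
\[
\frac{J_j(f)}{\int f^2d\gamma}\le\frac{\pi^2}8\cdot1.02\,\nu\cdot\frac1{60\nu}<\varepsilon .\qedhere
\]
\end{proof}

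\begin{lemma}\label{lem:elim}
Let $\K\subset\R^{mT}$ be admissible, and let $\K_x:=\{y\in\R^m:(x,y)\in\K\}$ be its sections in the last block. If $T\ge2$, then $\{x:\gamma(\K_x)>\Phi(s_0)\}$ is admissible. If $T=1$, then $\gamma(\K)>\Phi(s_0)$.
\end{lemma}

\begin{proof}
Put $\D_s:=\{x:\gamma(\K_x)>\Phi(s)\}$; for $T=1$, $x$ ranges over a single point. These sets are bounded, open by Fatou's lemma, and decreasing in $s$. They are nonempty exactly for $s$ in an open half-line $\mathcal I=(-\infty,s_1)$. By (F1),
\begin{equation}\label{eq:concave}
(1-\theta)\D_s+\theta\D_{s'}\subset\D_{(1-\theta)s+\theta s'}\qquad(s,s'\in\mathcal I,\ 0\le\theta\le1).
\end{equation}
In particular, they are convex. Choose $f\in\mathcal F(\K)$ with $\varepsilon':=\max_jJ_j(f)<\varepsilon$. We may assume that $f\ge0$.

\textit{Step 1: Rearrangement.}
For $s\in\R$, define
\[
f^*(x,s):=\inf\{c\ge0:\gamma(\{y:f(x,y)>c\})\le\Phi(s)\}.
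\]
The functions $f^*(x,\cdot)$ and $f(x,\cdot)$ have the same distribution under $\gamma$, and $f^*(\cdot,s)$ vanishes outside $\D_s$. Decreasing rearrangement does not increase $L^\infty$ or $L^2$ distances. The first property makes $f^*(\cdot,s)$ Lipschitz, uniformly in $s$. The second, applied to difference quotients in $x$, gives
\begin{equation}\label{eq:horiz}
\int J_j(f^*(\cdot,s))\,d\gamma(s)\le J_j(f)\le\varepsilon'\qquad(j\le T-2).
\end{equation}

\textit{Step 2: The mean level.}
The function $\varpi(s):=\int f^*(x,s)^2d\gamma(x)$ is a bounded probability density with respect to $\gamma$, and it vanishes outside $\mathcal I$. Its mean $\bar s$ thus lies in $\mathcal I$. For $c>0$, the entropy inequality $\int g\psi\,d\gamma\le\Ent(g)+(\int g\,d\gamma)\ln\int\mathrm e^\psi d\gamma$ and (F3) give
\begin{align*}
-c\int s\,f^*(x,s)^2d\gamma(s)&\le\Ent(f(x,\cdot)^2)+\frac{c^2}2\int f(x,y)^2d\gamma(y)\\
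&\le\int\Big(2|\nabla_yf|^2+\frac{c^2}2f^2\Big)d\gamma(y).
\end{align*}
Integrating in $x$ and taking $c=2\sqrt\varepsilon$ shows that $\bar s\ge-2\sqrt\varepsilon>s_0$. Hence $\D_{s_0}\ne\emptyset$, which settles the case $T=1$.

\textit{Step 3: Weighted energies.}
Let $T\ge2$. For positive weights $t_0,\dots,t_{T-2}$ of sum one, put $\lambda_t(\D):=\inf_{g\in\mathcal F(\D)}\sum_jt_jJ_j(g)$. Multiplying $g$ by $\mathrm e^{-|x|^2/4}$ identifies $\lambda_t(\D)$ with the first Dirichlet eigenvalue of
\[
\sum_jt_j\big(-\Delta_j+|x_j|^2/4-m/2\big).
\]
After rescaling each block, this operator has the form in (F2). By (\ref{eq:concave}), the function $s\mapsto\lambda_t(\D_s)$ is therefore convex and nondecreasing on $\mathcal I$. Jensen's inequality and (\ref{eq:horiz}) imply
\begin{equation}\label{eq:weighted}
\lambda_t(\D_{s_0})\le\lambda_t(\D_{\bar s})\le\int_{\mathcal I}\lambda_t(\D_s)\varpi(s)\,d\gamma(s)\le\varepsilon'.
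\end{equation}

\textit{Step 4: One function for all blocks.}
Let $\mathcal U$ be the set of vectors $a$ such that some $g\in\mathcal F(\D_{s_0})$ has $J_j(g)\le a_j$ for all $j$. It is convex, since $g=(\theta g_1^2+(1-\theta)g_2^2)^{1/2}$ satisfies $J_j(g)\le\theta J_j(g_1)+(1-\theta)J_j(g_2)$. Suppose that $\mathcal U$ misses $(-\infty,\varepsilon)^{T-1}$. Separation gives nonnegative weights $t$ of sum one with $t^\top a\ge\varepsilon$ on $\mathcal U$. Mixing $t$ with a fraction $\delta$ of the uniform weights gives positive weights $t'$ with $\lambda_{t'}(\D_{s_0})\ge(1-\delta)\varepsilon$. For small $\delta$, this contradicts (\ref{eq:weighted}).
\end{proof}

Put $\sigma_1:=1$ and $\sigma_m:=18c_0$ for $m\ge2$, with $c_0$ from (F6).

\begin{lemma}\label{lem:cover}
If $S\in\cS_m$ and $\cL\subset\R^m$ is bounded, open, and convex with $\gamma(\cL)>0.384$, then $\sigma_mS^{1/2}\cL+\Z^m=\R^m$.
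\end{lemma}

\begin{proof}
For $m=1$, the interval $\cL$ is longer than one because $\gamma([-\frac12,\frac12])<0.383$, and $S\ge1$.

Let $m\ge2$. Let $X$ have law $\gamma$ conditioned on $\cL$, and let $x_0$ be its mean. For a unit vector $h$, put $r:=\sup_{x\in\cL}h^\top(x-x_0)$. The nonnegative variable $r-h^\top(X-x_0)$ has mean $r$ and density at most $1/(0.384\sqrt{2\pi})$. Hence $r\ge0.192\sqrt{2\pi}>0.48$, and $\cL$ contains the ball of radius $0.48$ about $x_0$. The gauge
\[
\psi(x):=\inf\{t>0:x-x_0\in t(\cL-x_0)\}
\]
is thus convex, $2.1$-Lipschitz, and less than one on $\cL$. The Gaussian Poincar\'e inequality bounds its variance by $2.1^2$, so $\int\psi\,d\gamma\le1+2.1/\sqrt{0.384}<4.5$.

The lattice $\Lambda:=S^{-1/2}\Z^m$ has dual $S^{1/2}\Z^m$, so (F6) applies by the definition of $\cS_m$. By (F5) and Markov's inequality, the resulting vector $Y$ satisfies $\psi(Y-\mathbb EY)<9$ with probability greater than $1/2$. Consequently, the image of $9c_0\cL$ in $\R^m/\Lambda$ has normalized Haar measure greater than $1/2$. The sum of such a set with itself is the whole torus. By convexity, $18c_0\cL+\Lambda=\R^m$.
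\end{proof}

\begin{remark}[Dependence on (F6)]
This is the only use of (F6), which comes from a recent preprint. Without it, one may take $\sigma_m=144(2+\log_2m)$. Indeed, for $t=10(2+\log_2m)$, the reverse Minkowski theorem \citep{rs24} gives $\sum_{a\in\Z^m}\mathrm e^{-\pi t^2a^\top Sa}\le3/2$ for $S\in\cS_m$. For a standard Gaussian $Y$, the vector $tY/\sqrt{2\pi}$ then has density at most $3/2$ modulo $\Lambda$, by its Fourier series. Also, $\psi(Y)<18$ with probability greater than $3/4$. The last step of the proof now gives the constant $36t/\sqrt{2\pi}$.
\end{remark}

\subsection{Near-Optimal Stable Quantizers for Periodic Systems}

The passage to an infinite horizon uses the invariant set recursion of \citet{be72}.

\begin{lemma}\label{lem:real}
Let $E_0$ and $R$ be constants. Suppose that for every $T$ some causal quantizer ensures $\|e(k)\|\le E_0$ and $\|\xi(k)\|,\|\eta(k)\|\le R$ for all commands and all $k<T$. Then a stable periodic quantizer of order $n$ has $E(Q)\le E_0$. For $m=1$, it can be taken in the form $v(k)=q\big(u(k)+c_k(\xi(k))\big)$.
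\end{lemma}

\begin{proof}
Set $\W_k^0:=\R^n$. Let $\W_k^{T+1}$ consist of the $\xi$ with $\|\xi\|\le R$ and $\|C_k\xi\|\le E_0$ such that, for every $u\in\R^m$, some $\eta\in d\Z^m-u$ satisfies
\[
\|\eta\|\le R,\qquad A_k\xi+B_k\eta\in\W_{k+1}^T .
\]
These sets are $N$-periodic in $k$ and decreasing in $T$. By backward induction, every state reached at time $k\le T$ under the $T$-th quantizer lies in $\W_k^{T-k}$. Thus $0\in\W_0$, where $\W_k:=\bigcap_T\W_k^T$.

For $\xi\in\W_k$ and given $u$, there are only finitely many candidates $\eta$. One of them works for infinitely many $T$ and hence leads into $\W_{k+1}$. Setting $\kappa_k(\xi,u):=u+\eta$ defines the quantizer.

For $m=1$, let $\mathcal V_k$ be the closed convex hull of $\W_k$; the bounds on $\xi$ and $C_k\xi$ persist on it. Consider the set of $\xi$ for which some $c\in[-R,R]$ satisfies
\[
A_k\xi+B_k[c-d/2,\,c+d/2]\subset\mathcal V_{k+1}.
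\]
This set is closed and convex. It contains $\W_k$, because the usable values of $\eta$ meet every coset of $d\Z$ and so have diameter at least $d$. It therefore contains $\mathcal V_k$. Take such a $c$ as $c_k(\xi)$.
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
For every $N$-periodic plant $(A_k,B_k,C_k)$,
\begin{equation}\label{eq:main}
\alpha_m\,d\,\Gamma\ \le\ \Eo\ \le\ \sigma_m\Big(1+\sqrt{2\ln(20Np)}\Big)\,d\,\Gamma .
\end{equation}
Here $\alpha_1=1/2$ and $\sigma_1=1$, and for $m\ge2$ both constants are absolute. For every $E_0>\Eo$, some stable periodic quantizer of order $n$ has $E(Q)\le E_0$. For $m=1$, it can be taken in the form $v(k)=q\big(u(k)+c_k(\xi(k))\big)$.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, and the last two assertions follow from Lemma~\ref{lem:real}. For the upper bound, fix $\rho>\Gamma$ and a solution of (\ref{eq:prog}).

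\textit{Step 1: An auxiliary linear system.}
Let $Y_k$ be the lower left block of $Z_k$, and put $G_k:=Y_kX_k^\dagger$, where $\dagger$ denotes the pseudoinverse. The Schur complement in the first constraint of (\ref{eq:prog}) gives
\[
Z_k\succeq\begin{bmatrix}I\\G_k\end{bmatrix}X_k\begin{bmatrix}I\\G_k\end{bmatrix}^\top+\diag(0,S_k).
\]
With $F_k:=A_k+B_kG_k$, it follows that $X_{k+1}\succeq F_kX_kF_k^\top+B_kS_kB_k^\top$. Consider
\begin{equation}\label{eq:aux}
z(k+1)=F_kz(k)+B_kS_k^{1/2}\omega_k,\qquad z(0)=0 .
\end{equation}
If the $\omega_k$ are independent standard Gaussian vectors, induction shows that $z(k)$ has covariance at most $X_k$.

\textit{Step 2: Row and column bounds.}
Choose $\delta>0$ with $\delta^2(\operatorname{tr}X_k+m)\le0.02$ for all $k$, and write
\[
o(k):=\big(\rho^{-1}C_kz(k),\ \delta z(k),\ \delta\omega_k\big)=\sum_{j=0}^kH_{k,j}\omega_j .
\]
By Step~1, each row of $[H_{k,0}\ \cdots\ H_{k,k}]$ has Euclidean norm at most one, and $\sum_j|H_{k,j}|^2\le1.02p$.

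Fix a horizon $T$ and an index $j<T$. For $j\le k<T$, shift both entries of $(k,j)$ by the multiple of $N$ that moves $k$ into $\{T,\dots,T+N-1\}$. This leaves $H_{k,j}$ unchanged. Different $k$ give different pairs, because $k-j$ is preserved. Hence
\[
\sum_{k=j}^{T-1}|H_{k,j}|^2\le1.02Np .
\]
The rows belonging to $\delta\omega_0,\dots,\delta\omega_{T-1}$ span $\R^{mT}$. By Lemma~\ref{lem:init} with $\nu=Np$, the set
\[
\K^T:=\{\omega:\|o(k)\|<b+1\text{ for all }k<T\},\qquad b=\sqrt{2\ln(20Np)},
\]
is admissible.

\textit{Step 3: Causal rounding.}
For $k=T-1,\dots,0$, define
\[
\K^k:=\{x\in\R^{mk}:\gamma((\K^{k+1})_x)>\Phi(s_0)\}.
\]
These sets do not depend on the command. By Lemma~\ref{lem:elim}, they are admissible for $k\ge1$, and $\K^0$ contains the empty sequence.

Suppose that $(\omega_0,\dots,\omega_{k-1})\in\K^k$ has been chosen and $u(k)$ arrives. The section of $\K^{k+1}$ over this point satisfies the hypothesis of Lemma~\ref{lem:cover}. It therefore contains a vector $\omega_k$ with
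\[
v(k):=u(k)+\sigma_md\big(G_kz(k)+S_k^{1/2}\omega_k\big)\in d\Z^m .
\]
This rule is causal. Comparing (\ref{eq:err}) with (\ref{eq:aux}) gives $\xi=\sigma_md\,z$.

\textit{Step 4: Infinite horizon.}
For every command, the rule ends with $\omega\in\K^T$. Thus, for $k<T$,
\[
\|e(k)\|\le\sigma_m(b+1)d\rho,\qquad \|z(k)\|,\|\omega_k\|\le(b+1)/\delta .
\]
So $\xi$ and $\eta$ are bounded independently of $T$. Lemma~\ref{lem:real} gives $\Eo\le\sigma_m(b+1)d\rho$, and $\rho\downarrow\Gamma$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:lti}
Let $N=m=p=1$, let $(A,B)$ be reachable, and write $C\operatorname{adj}(zI-A)B=g\prod_i(z-z_i)$ with $g\ne0$. Then
\[
\Gamma=|g|\prod_i\max\{1,|z_i|\},\qquad 0.5\,d\,\Gamma\le\Eo\le3.45\,d\,\Gamma .
\]
\end{corollary}

\begin{proof}
A change of state coordinates does not affect $\Gamma$, so use the controller canonical form. Then $\xi(k)=(s(k-1),\dots,s(k-n))$, where $s(k)-\eta(k)$ is linear in $\xi(k)$. Also, $e=\beta(\zeta)s$, where $\zeta$ is the unit delay, $\beta(\zeta)=g\zeta^r\prod_i(1-z_i\zeta)$, and $r$ is the relative degree.

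Let $\|\cdot\|_2$ denote the $l_2$-norm of the coefficients. By Szeg\H o's theorem and Jensen's formula, the infimum of $\|\beta h\|_2$ over real polynomials $h$ with $h(0)=1$ is $|g|\prod_i\max\{1,|z_i|\}$. By truncation, the infimum over square-summable $h$ is the same.

For such a polynomial $h$, let $s=h(\zeta)\omega$ with stationary unit white noise $\omega$. The covariance of $(\xi(k),\eta(k))$ satisfies (\ref{eq:prog}) with $S=1$ and $\rho=\|\beta h\|_2$. Conversely, any solution of (\ref{eq:prog}) produces, through (\ref{eq:aux}), a signal $s=S^{1/2}h(\zeta)\omega$ with $h(0)=1$. Its variance is bounded, so $h$ is square-summable, and $\|\beta h\|_2\le\rho$. This identifies $\Gamma$. Finally, $1+\sqrt{2\ln20}<3.45$.
\end{proof}

This value of $\Gamma$ is the classical mean-square limit of noise shaping \citep[cf.][]{gc89}. The corollary shows that it also governs the worst-case peak error, uniformly in the number of zeros.

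\subsection{Sharpness of the Bounds}

\begin{theorem}\label{thm:sharp}
For all $m,N,p$ with $Np\ge2$, there are plants with $\Gamma>0$ satisfying, respectively,
\[
\Eo\le\tfrac12\,d\,\Gamma\qquad\text{and}\qquad\Eo\ge\tfrac12\sqrt{\lfloor\log_2(Np)\rfloor}\;d\,\Gamma .
\]
Thus each side of (\ref{eq:main}) is sharp up to an absolute constant.
\end{theorem}

\begin{proof}
For the first inequality, take $x(k+1)=v_1(k)$, $y_1=x$, and all other outputs zero. Static rounding gives $\Eo\le d/2$. Since $X_{k+1}\ge(S_k)_{11}\ge1$ in (\ref{eq:prog}), $\Gamma\ge1$.

For the second, we use the standard example of all sign patterns. Let $r:=\lfloor\log_2(Np)\rfloor$, and let the state be a shift register holding the last $r+N-1$ values of $v_1$. At the times $lN,\dots,lN+N-1$, it contains $v_1(lN-1),\dots,v_1(lN-r)$. Let the $Np$ output samples of that period be signed sums of these $r$ values, with all $2^r$ sign patterns occurring. Then $Z_k=I$ and $S_k=I$ show that $\Gamma\le\sqrt r$.

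For the command $u_1\equiv d/2$, every quantizer has $|\eta_1(k)|\ge d/2$. Once $lN\ge r$, one output sample matches the signs of the $r$ deviations. Hence $\Eo\ge rd/2$, and $\Gamma>0$ by (\ref{eq:main}).
\end{proof}

\subsection{Exact Optimum under a Rank Condition}\label{sec:exact}

For an output sample $(k,i)$, let $r(k,i)$ be the least $l\ge1$ for which row $i$ of $C_k\Psi(k,k-l+1)B_{k-l}$ is nonzero, if there is one. This relative degree may depend on both the phase and the output. Let group $j$ consist of the samples with $k-r(k,i)=j$; thus $v(j)$ is the last input that affects them. By periodicity, each group has at most $Np$ members.

Stack row $i$ of $C_k\Psi(k,j)$ over group $j$ to form $O_j$, and stack row $i$ of $C_k\Psi(k,j+1)B_j$ to form $M_j$. Both sequences are $N$-periodic, and $M_j$ is a periodic version of the decoupling matrix of \citet{fw67}. For $j\ge0$, the errors of group $j$ form the vector
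\begin{equation}\label{eq:group}
O_j\xi(j)+M_j\eta(j),
\end{equation}
and all samples outside these groups have zero error. Define the covering radius
\[
\mu(M):=\sup_{\theta\in\R^m}\inf_{a\in\Z^m}\|M(a-\theta)\|\le\tfrac12\|M\| ,
\]
with $\mu(M)=\|M\|=0$ if $M$ has no rows.

\begin{theorem}\label{thm:exact}
Suppose that each $M_j$ has full row rank or no rows. Choose $N$-periodic $G_j$ with $M_jG_j=-O_j$.
\begin{enumerate}
\item[(i)] The minimum of $E(Q)$ over feedback-type quantizers is $\frac d2\max_j\|M_j\|$. It is attained by $v(k)=q(u(k)+G_k\xi(k))$.
\item[(ii)] The infimum of $E(Q)$ over all causal quantizers is $d\max_j\mu(M_j)$.
\item[(iii)] If the monodromy matrix of $A_j+B_jG_j$ is Schur stable, then the quantizer in (i) is stable and $\Eo=d\max_j\mu(M_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Step 1: Lower bounds.}
Fix the commands before time $j$. For a feedback-type quantizer, $w:=v(j)-u(j)-c(j)$ takes every value in $(-d/2,d/2)^m$, and (\ref{eq:group}) is $M_jw$ plus a constant. Comparing $w$ with $-w$ gives $E(Q)\ge\frac d2\|M_j\|$. For an arbitrary causal quantizer, (\ref{eq:group}) equals $M_j(v(j)-u(j)-G_j\xi(j))$. Since $u(j)$ is arbitrary and $v(j)\in d\Z^m$, we get $E(Q)\ge d\mu(M_j)$.

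\textit{Step 2: Upper bounds and stability.}
Now put $w(k):=\eta(k)-G_k\xi(k)$. A causal quantizer can choose $w(k)$ freely in the coset $d\Z^m-u(k)-G_k\xi(k)$. The errors of group $k$ are $M_kw(k)$, and
\begin{equation}\label{eq:inv}
\xi(k+1)=(A_k+B_kG_k)\xi(k)+B_kw(k).
\end{equation}
Nearest-neighbor rounding gives $\|w(k)\|\le d/2$, which proves (i).

For $\delta>0$, the open sets $\{\theta:\|M_k(a-\theta)\|<\mu(M_k)+\delta\}$, $a\in\Z^m$, cover $[0,1]^m$, so finitely many of them do. Hence $w(k)$ can be chosen uniformly bounded with $\|M_kw(k)\|<d(\mu(M_k)+\delta)$. This proves (ii). In both constructions $w$ is bounded, so (\ref{eq:inv}) proves (iii).
\end{proof}

\begin{remark}[Relation to Lemma~\ref{lem:ok}]
Under the hypotheses of Lemma~\ref{lem:ok}, $M_j=C_{j+1}B_j$ and $O_j=C_{j+1}A_j$, so part (i) recovers that lemma. It also covers uniform relative degree $r\ge2$, as anticipated by \citet{ok26}. For $m=1$, the values in (i) and (ii) agree, so no causal quantizer improves on Lemma~\ref{lem:ok}. For $m\ge2$, they can differ without bound. Take $N=1$, $A=0$, $B=I$, and $C=\left[\begin{smallmatrix}1&l\\0&1\end{smallmatrix}\right]$ with a positive integer $l$. Lemma~\ref{lem:ok} gives $(1+l)d/2$, whereas $C\Z^2=\Z^2$ gives $\Eo=d/2$.
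\end{remark}

\subsection{Numerical Example}

Nonlinear laws can outperform linear ones in peak-error control \citep{st95}. The following multirate plant shows that the difference is unbounded for quantizers, even with one input, one output, and period two.

The Golay--Rudin--Shapiro polynomials \citep{ru59} are defined by $P_0=R_0=1$ and
\[
P_{t+1}=P_t+\zeta^{2^t}R_t,\qquad R_{t+1}=P_t-\zeta^{2^t}R_t .
\]
The parallelogram law gives $|P_t|^2+|R_t|^2=n:=2^{t+1}$ on the unit circle. Write $P_t(\zeta^2)+\zeta R_t(\zeta^2)=\sum_{l=0}^{n-1}g_l\zeta^l$, and set $g_l:=0$ for other $l$. The $n$ coefficients are $\pm1$, and distinct even shifts of $(g_l)$ are orthogonal. Consider
\[
y(k)=\sum_{j\ge0,\ j\text{ even}}g_{k-1-j}\,v(j),
\]
realized by a shift register of order $n$ with $B_0=(1,0,\dots,0)^\top$ and $B_1=0$. Lemma~\ref{lem:ok} does not apply, and neither does Theorem~\ref{thm:exact}.

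\textit{Linear dynamic quantizers:}
Consider (\ref{eq:lin}) with any order and any time-varying coefficients, and let $w:=v-u-\mathcal C_kx_Q$. Then $\eta(k)$ is $w(k)$ plus a linear form in the earlier values of $w$ and $u$. Thus
\[
e(k)=\sum_{j<k}H_{kj}w(j)+\sum_{j<k}L_{kj}u(j).
\]
Since $w$ is bounded, a finite error requires all $L_{kj}$ to vanish. Successive choices of $u$ produce any sequence $w$ with values in $(-d/2,d/2)$, so $E(Q)=\frac d2\sup_k\sum_j|H_{kj}|$.

For even $j$, orthogonality gives $\sum_{k=j+1}^{j+n}g_{k-1-j}e(k)=n\eta(j)$ for every sequence $\eta$. Comparing the coefficients of $w(j)$ yields $\sum_{k=j+1}^{j+n}|H_{kj}|\ge n$. The first $T$ even indices $j$ involve at most $2T+n$ rows, so some absolute row sum is at least $nT/(2T+n)$. Letting $T\to\infty$ gives
\[
E(Q)\ge nd/4 .
\]
Static rounding attains this value.

\textit{Nonlinear quantizers:}
Let $X_k$ be diagonal, with $i$-th entry one if $k-i$ is even and zero otherwise. Then $Z_k=\diag(X_k,1)$ and $S_k=1$ satisfy (\ref{eq:prog}) with $\rho^2=n/2$. Since $(1+\sqrt{2\ln40})/\sqrt2<2.63$, Theorem~\ref{thm:main} provides a stable periodic quantizer of order $n$ with
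\[
E(Q)\le2.63\sqrt n\,d .
\]
Table~\ref{tab:ex} evaluates the two formulas. Their ratio exceeds $\sqrt n/11$.

\begin{table}[ht]
\centering
\caption{Worst-case output error for the multirate plant with $d=2$.}\label{tab:ex}
\begin{tabular}{lrrr}
\toprule
Plant order $n$ & $256$ & $4096$ & $65536$\\
\midrule
Best linear dynamic quantizer (exact) & $128$ & $2048$ & $32768$\\
Quantizer of Theorem~\ref{thm:main} (upper bound) & $85$ & $337$ & $1347$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}\label{sec:disc}

With a linear filter, the command can align all past rounding errors, so the peak error is an $l_1$-norm of an impulse response. The quantizer of Theorem~\ref{thm:main} reacts before such an alignment builds up, and its error is governed by an $l_2$-norm. A union bound over time would lose a factor growing with the horizon. Admissibility avoids this loss because it is tested one block at a time, and periodicity limits the total influence of a block to order $Np$.

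Stability also has a direct meaning for the actuator. Since $v-u$ is uniformly bounded, commands from a bounded range use only finitely many input levels. A prescribed number of levels is not imposed here.

The results have three further limitations. Outside Theorem~\ref{thm:exact}, the optimum is estimated rather than computed, and Theorem~\ref{thm:sharp} does not exclude a tighter estimate by a quantity other than $\Gamma$. The quantizer of Theorem~\ref{thm:main} is defined through invariant sets, for which no efficient computation is given. Finally, for $m\ge2$, the set $\cS_m$ is described by infinitely many constraints, so (\ref{eq:prog}) is convex but is not claimed to be efficiently solvable.

\section{Conclusion}\label{sec:concl}

For every strictly proper LPTV plant with an unsaturated uniform input grid, a convex program determines the optimal worst-case error of stable causal quantizers in cascade within a factor $O(\sqrt{\log(2Np)})$. This order is sharp for the program, and periodic quantizers of the order of the plant suffice. Under a rank condition and stability of the associated inverse, the optimum equals a covering radius. Linear dynamic quantizers can miss the optimum by an unbounded factor, even for SISO plants of period two.

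Efficient synthesis of the nonlinear quantizers and the treatment of a fixed saturation level remain open.

\end{document}
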